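\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{example}{Example}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\up}{\overline{\phi}}
\newcommand{\lo}{\underline{\phi}}

\title{A Small Phase Theorem with Guaranteed Decay Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The small phase theorem of Chen, Wang, Khong, and Qiu shows that a feedback loop of two multi-input multi-output (MIMO) linear time-invariant systems is stable, but not how fast it settles. In this paper, we strengthen its conclusion to an explicit pole-free region. Suppose that two systems satisfying the theorem have total order $n$, that their finite poles and zeros lie in $\re s\le-\sigma<0$, that the phase condition holds with margin $\delta$, and that the phases of each system spread over at most $\pi-2\eta$ at each frequency. Then the closed loop decays at a rate of at least $\sigma\sin\eta\,\sin(\min\{\delta,\eta\})/(32n)$, whatever the gains and the number of channels. For $n\ge12$ and $\delta,\eta\in(0,\pi/2]$, we determine the worst-case rate up to absolute constants. It is of order $\sigma\delta/\log n$ for scalar loops, and of order $\sigma\eta\min\{\delta,\eta\}/n$ for MIMO loops when $\eta\le\pi/4$. The main tool is a Bernstein-type inequality for matrix phases.
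\end{abstract}

\section{Introduction}
In classical single-input single-output (SISO) design, a phase margin is read as more than a certificate of stability. A generous margin is expected to keep the closed-loop poles away from the imaginary axis. For second-order loops this expectation is a textbook formula, and for higher orders it is a rule of thumb.

For MIMO systems, even the stability statement took a long time to find. The principal phases of \cite{PEM} led to a condition that also involves gains. Building on the canonical angles of \cite{FJ} and the matrix theory in \cite{WCKQ}, Chen, Wang, Khong, and Qiu \cite{CWKQ} defined a MIMO phase response and proved the small phase theorem: a loop is stable if the phases of its two components add up to less than $\pi$ in absolute value at all frequencies.

That theorem has since been developed in several directions. References \cite{ZCQ,LZQ} combine phase with gain, and \cite{ZYRQ} unifies such conditions through the Davis--Wielandt shell. Converse results were obtained for multipliers in \cite{RMCQK}, for symmetric systems in \cite{YCQ}, and for real perturbations of complex symmetric matrices in \cite{KMQR}. Cyclic and more general interconnections are treated in \cite{Cyclic,Cactus,Pon}, and unstable poles are counted by graphical conditions in \cite{CCS}. These results concern the side of the imaginary axis on which the closed-loop poles lie, rather than their distance from it.

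The established way to certify a decay rate is to verify a frequency-domain inequality anew on a shifted contour, as is done for integral quadratic constraints in \cite{BLR,HS}. This needs the transfer matrices off the imaginary axis, where they need not even be sectorial. We are not aware of an earlier result that converts the margin of the MIMO small phase condition into a decay rate independent of the gains.

The aim of this paper is to make that conversion and to find its true cost. Theorem~\ref{thm:main} has the hypotheses of the small phase theorem and gives an explicit pole-free disc around $j\omega$. The radius depends on the phase margin at $\omega$, the phase spreads at $\omega$, and the distances from $j\omega$ to the open-loop poles and zeros. It is positive when both spreads are less than $\pi$ and $j\omega$ is not an open-loop zero. Examples show that both the spreads and the zeros must enter such a bound. Theorem~\ref{thm:worst} then gives the worst-case decay rate, up to absolute constants, for total order $n\ge12$ and phase margin at most $\pi/2$. The dependence on the order is $1/\log n$ for one channel. It becomes $1/n$ for two or more channels once a fixed positive spread is allowed.

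The proofs rest on a bound for the motion of matrix phases off the imaginary axis, in the spirit of Bernstein's inequality for rational functions \cite{BE}. We work with the scalar functions $x^*G(s)x$, as in the theory of numerical ranges of matrix polynomials \cite{LR}. The difficulty is that their zeros are not zeros of $G$, and can be much closer to the axis. We control them by applying the classical monotonicity of the modulus of a Hurwitz polynomial to the inverse of $G$. The reflection argument of Bernstein and Walsh (see \cite{RS}) and the three lines theorem are also used.

The paper proceeds as follows. Section~2 collects facts on matrix phases. Section~3 proves the Bernstein-type inequality, and Section~4 the strengthened small phase theorem. The worst-case rate is found in Section~5. Semi-stable systems are treated in Section~6, and Section~7 concludes. We write $\Cp$ for the open right half plane, $\|\cdot\|$ for the Euclidean and spectral norms, and $\Log$ for the principal logarithm.

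\section{Matrix Phases}
We use the terminology of \cite[Section~2]{CWKQ}. The numerical range of a square matrix $A$ is the convex set $W(A)=\{x^*Ax:\|x\|=1\}$. The matrix is \emph{sectorial} if $0\notin W(A)$. It is \emph{quasi-sectorial} if $W(A)$ lies in a closed sector with vertex $0$ and opening less than $\pi$, and \emph{semi-sectorial} if the opening is allowed to equal $\pi$.

A quasi-sectorial matrix of rank $r$ can be written as
\[
A=T^*DT,\qquad D=\operatorname{diag}\{e^{j\phi_1},\dots,e^{j\phi_r}\},
\]
where $T$ has full row rank and the \emph{phases} $\phi_i$ lie in an interval shorter than $\pi$. For such a matrix, $x^*Ax=0$ if and only if $Ax=0$. Phases are also defined for semi-sectorial matrices. In all cases the largest and smallest phases are denoted by $\up(A)$ and $\lo(A)$, and every nonzero $x^*Ax$ has an argument in $[\lo(A),\up(A)]$. The midpoint of this interval is the \emph{phase center}, and we call its length the \emph{spread}. Along a path of sectorial matrices the phases can be chosen continuously, and their sum is then a continuous argument of the determinant.

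Two elementary lemmas will be needed. The second is the mechanism behind the matrix small phase theorem \cite{WCKQ,CWKQ}.

\begin{lemma}\label{lem:pert}
Let $D$ be diagonal, unitary, and sectorial with spread at most $2\alpha<\pi$. Then $|x^*Dx|\ge\cos\alpha$ for all unit vectors $x$. If $|x^*(E-D)x|\le t<\cos\alpha$ for all unit vectors $x$, then $E$ is sectorial with phases in
\[
[\lo(D)-\arcsin t,\ \up(D)+\arcsin t].
\]
\end{lemma}

\begin{proof}
The set $W(D)$ is the convex hull of the points $e^{j\phi_i}$, which gives the first claim. The set $W(E)$ lies in the convex hull of the discs of radius $t$ about these points. The discs lie in the stated sector with its vertex removed. That set is convex because its opening is at most $2\alpha+2\arcsin t<\pi$.
\end{proof}

\begin{lemma}\label{lem:sing}
If $A$ and $B$ are quasi-sectorial and $I+AB$ is singular, then $(u^*Au)(v^*Bv)$ is a negative real number for some vectors $u,v$.
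\end{lemma}

\begin{proof}
Take $v\ne0$ with $ABv=-v$, and let $u=Bv$. Since $Au=-v\neq0$, we have $-u^*v=u^*Au\ne0$. The product equals $-|u^*v|^2$.
\end{proof}

\section{Phase Response off the Imaginary Axis}
All systems are nonzero $m\times m$ real rational proper transfer matrices. Poles and zeros are those of the Smith--McMillan form, with multiplicity, and the order of a system is its McMillan degree \cite{ZDG}. A system of order $n$ has at most $n$ finite zeros. It is \emph{semi-stable} if it has no poles in $\Cp$.

Following \cite[Sections~3 and~7]{CWKQ}, indent the imaginary axis into $\Cp$ around the imaginary poles and zeros of a semi-stable $G$, including a zero at infinity. The system is \emph{frequency-wise semi-sectorial} if $G(j\omega)$ is semi-sectorial for all $\omega\in[-\infty,\infty]$ other than poles, and if, for all small indentations, $G$ is semi-sectorial and of constant rank on the indented axis. It is \emph{frequency-wise quasi-sectorial} if it is also quasi-sectorial there. The phase center is taken to be $0$ at the DC point and is continued along the indented axis. As in \cite{CWKQ}, the resulting phase response is understood not to depend on the size of the indentations. It satisfies $\up(G(-j\omega))=-\lo(G(j\omega))$.

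We call $g_x(s)=x^*G(s)x$, $x\in\mathbb{C}^m$, a \emph{compression} of $G$. A semi-stable $G$ is said to be \emph{numerically minimum phase} if each compression either vanishes identically or has no zeros in $\Cp$. Section~4 shows that the small phase condition forces this property. Its first consequence is a bound on the growth of $G$ along horizontal rays.

\begin{lemma}\label{lem:growth}
Let $G$ be numerically minimum phase, with pole polynomial $d$ and zero polynomial $q$. Let $s_0=j\omega$ be neither a pole nor a zero, and let $G(s_0)$ be quasi-sectorial of rank $r$ and spread at most $2\alpha<\pi$. Write $G(s_0)=T^*DT$ as in Section~2. Then
\[
G(s)=T^*E(s)T,\qquad E(s_0)=D,
\]
where $E$ is an $r\times r$ rational matrix that is sectorial throughout $\Cp$ and has the same poles and zeros as $G$. For all $t\ge0$ and $x\in\mathbb{C}^m$,
\begin{equation}\label{eq:growth}
\|E(s_0+t)\|\le\frac{1}{\cos\alpha}\left|\frac{q(s_0+t)}{q(s_0)}\right|,
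\qquad
|g_x(s_0+t)|\le\frac{|g_x(s_0)|}{\cos^2\alpha}\left|\frac{q(s_0+t)}{q(s_0)}\right|.
\end{equation}
\end{lemma}

\begin{proof}
Let $s\in\Cp$. If $x^*G(s)x=0$, then $g_x\equiv0$, so $g_x(s_0)=0$ and $Tx=0$. In particular, the kernels of $G(s)$ and $G(s)^*$ are contained in $\ker T$. Since $r$ is the normal rank of $G$, both have dimension at least $m-r$, and so both equal $\ker T$. This gives the factorization and shows that $E(s)$ is sectorial. Constant factors of full rank do not change poles or zeros. Hence $dE$ and $qE^{-1}$ are polynomial matrices, $\det E$ is a constant multiple of $q/d$, and $q$ has no roots in $\Cp$.

The inverse of a sectorial matrix is sectorial. For a unit vector $y$, the polynomial $q(s)\,y^*E(s)^{-1}y$ therefore has no roots in $\Cp$. Its modulus at $s_0+t$ is nondecreasing in $t\geq0$, since this is true of each linear factor. By Lemma~\ref{lem:pert},
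\[
\|E(s_0+t)^{-1}y\|\ge|y^*E(s_0+t)^{-1}y|\ge\left|\frac{q(s_0)}{q(s_0+t)}\right|\cos\alpha .
\]
This is the first inequality. The second follows from $|g_x(s_0)|\ge\|Tx\|^2\cos\alpha$.
\end{proof}

We measure the proximity of $j\omega$ to the poles and zeros of $G$ by
\[
\Lambda_G(\omega)=\sum_{\lambda}\frac1{|j\omega-\lambda|},
\]
where $\lambda$ runs over all finite poles and all finite zeros.

\begin{theorem}[Bernstein inequality for phases]\label{thm:bern}
Let $G$ be numerically minimum phase. Let $j\omega$ be neither a pole nor a zero, and let $G(j\omega)$ be quasi-sectorial with spread at most $2\alpha<\pi$. If $s\in\mathbb{C}$ satisfies
\[
t:=\frac{16\Lambda_G(\omega)|s-j\omega|}{\cos\alpha}<\cos\alpha,
\]
then $s$ is not a pole of $G$, and $G(s)$ is quasi-sectorial with phases in
\[
[\lo(G(j\omega))-\arcsin t,\ \up(G(j\omega))+\arcsin t].
\]
\end{theorem}

\begin{proof}
Put $\Lambda=\Lambda_G(\omega)$. If $\Lambda=0$, then $G$ is constant, so assume $\Lambda>0$. Every pole is at distance at least $1/\Lambda$ from $s_0=j\omega$, so $s$ is not a pole. Use the notation of Lemma~\ref{lem:growth}, fix a unit vector $x\in\mathbb{C}^r$, and set
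\[
g=x^*Ex=\frac pd,\qquad K=\frac1{|g(s_0)|\cos\alpha}\in[1,\sec^2\alpha].
\]
The polynomials $p,d,q$ have no roots in $\Cp\cup\{s_0\}$. In the variable $z=\Lambda(s-s_0)$ we can thus write
\[
\frac{p(s)}{p(s_0)}=\prod_k(1+a_kz),\quad
\frac{d(s)}{d(s_0)}=\prod_k(1+b_kz),\quad
\frac{q(s)}{q(s_0)}=\prod_k(1+c_kz),
\]
where all $a_k,b_k,c_k$ have nonnegative real parts and $\sum|b_k|+\sum|c_k|=1$. We shall bound the $a_k$ by examining the first product at $z=1$.

For its modulus, \eqref{eq:growth} gives
\begin{equation}\label{eq:mod}
1\le\prod_k|1+a_k|\le K\prod_k|1+b_k|\prod_k|1+c_k|\le eK .
\end{equation}
For its argument, let $z$ run over $[0,1]$, where $E$ is sectorial. The continuous argument of $g$ and the mean of the phases of $E$ both stay in $[\lo(E),\up(E)]$, so their increments differ by at most $2\pi$. Denote the imaginary parts of $\sum\Log(1+a_k)$, $\sum\Log(1+b_k)$, $\sum\Log(1+c_k)$ by $\theta_a,\theta_b,\theta_c$. The two increments are $\theta_a-\theta_b$ and $(\theta_c-\theta_b)/r$. Since $|\Log(1+w)|\le|w|$ for $\re w\ge0$,
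\[
|\theta_a|\le2\pi+(1-1/r)|\theta_b|+|\theta_c|/r\le2\pi+1 .
\]
Together with \eqref{eq:mod} and $\log(eK)\le K$, this yields
\begin{equation}\label{eq:log}
\Big|\sum_k\Log(1+a_k)\Big|\le K\sqrt{1+(2\pi+1)^2}\le7.4K .
\end{equation}

Next, for $\re a\ge0$,
\[
|a-\Log(1+a)|=\left|\int_0^1\frac{\tau a^2\,d\tau}{1+\tau a}\right|
\le\int_0^1\frac{\tau|a|^2\,d\tau}{\sqrt{1+\tau^2|a|^2}}
=\sqrt{1+|a|^2}-1\le|1+a|-1 .
\]
Also $\sum(|1+a_k|-1)\le\prod|1+a_k|-1$ and $\sum|a_k|^2\le\prod|1+a_k|^2$. Hence \eqref{eq:mod} and \eqref{eq:log} imply
\[
\Big|\sum_ka_k\Big|\le10.2K-1,\qquad\sum_k|a_k|^2\le e^2K^2 .
\]

At the point $s$ of the theorem, $|z|<\cos^2\alpha/16\le1/(16K)$. All $|a_kz|$ and $|b_kz|$ are then less than $1/2$. As $|\Log(1+w)-w|\le|w|^2$ for $|w|\le1/2$,
\[
\Big|\sum_k\Log(1+a_kz)-\sum_k\Log(1+b_kz)\Big|
\le10.2K|z|+(e^2K^2+1)|z|^2\le11K|z| .
\]
For $u=16K|z|\in[0,1]$ we have $e^{11u/16}-1\le2^u-1\le u$. Therefore
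\[
|x^*(E(s)-D)x|=|g(s)-g(s_0)|\le16K|z|\,|g(s_0)|=t .
\]
Since $x$ was arbitrary, Lemma~\ref{lem:pert} completes the proof.
\end{proof}

The theorem keeps $G$ quasi-sectorial on a disc of radius $\cos^2\alpha/(16\Lambda_G(\omega))$. The next example shows that the factor $\cos^2\alpha$ is needed, even when the phase plot is flat.

\begin{example}\label{ex:flat}
Let $0<\eta<\pi/2$, $\epsilon=\tan\eta$, and $N\ge1$. Define
\begin{equation}\label{eq:HN}
H_N(s)=\begin{bmatrix}\epsilon+2w/\epsilon&1-2w\\-1&\epsilon\end{bmatrix},
\qquad w=1-z^N,\qquad z=\frac{1-s}{1+s}.
\end{equation}
The coefficient of $w$ has rank one, and $\det H_N=1+\epsilon^2$. Thus $H_N$ has order $N$, and all its poles and zeros are at $-1$. On the imaginary axis $|w|^2=2\re w$, so the Hermitian part of $H_N$ has determinant $\epsilon^2$ and is positive definite. The two phases add up to zero because $\det H_N>0$. By the decomposition $T^*DT$, the product of their cosines is $\epsilon^2/(1+\epsilon^2)=\sin^2\eta$. The phases are therefore $\pm\alpha$ at every frequency, where $\alpha=\pi/2-\eta$.

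Nevertheless, the $(1,1)$ entry of $H_N$ vanishes at the real point
\begin{equation}\label{eq:sN}
s_N=-\tanh\frac{\log(1+\epsilon^2/2)}{2N}\ge-\frac{\cot^2\alpha}{4N}.
\end{equation}
The invertible matrix $H_N(s_N)$ is thus not quasi-sectorial. As $\Lambda_{H_N}(0)=2N$, the radius in Theorem~\ref{thm:bern} is correct within a factor of $8/\sin^2\alpha$.
\end{example}

\section{Small Phase Theorem with Decay Rate}
The negative feedback loop of $G$ and $H$ is described by
\[
G\#H=\begin{bmatrix}(I+HG)^{-1}&(I+HG)^{-1}H\\G(I+HG)^{-1}&G(I+HG)^{-1}H\end{bmatrix},
\]
and is stable if $G\#H\in\mathcal{RH}_\infty^{2m\times2m}$. Its \emph{decay rate} $\varrho(G\#H)$ is the minimum of $-\re p$ over the poles $p$ of $G\#H$. We exclude the trivial case where both systems are constant.

For the small gain theorem a decay rate comes easily. Suppose that $\|GH\|_\infty\le\gamma<1$ and that the $n$ open-loop poles $\lambda$ lie in $\re s\le-\sigma<0$. The maximum principle gives $\|G(s)H(s)\|\le\gamma\prod|s+\bar\lambda|/|s-\lambda|$ in the left half plane, whence $\varrho(G\#H)\ge\sigma\tanh\big(\log(1/\gamma)/(2n)\big)$. Under a phase condition there is no norm bound to start from. We seek a rate for the following result.

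\begin{theorem}[Small phase theorem {\cite[Theorem~4.1]{CWKQ}}]\label{thm:spt}
Let $G\in\mathcal{RH}_\infty^{m\times m}$ be frequency-wise quasi-sectorial and $H\in\mathcal{RH}_\infty^{m\times m}$ frequency-wise semi-sectorial. If
\begin{equation}\label{eq:spc}
\up(G(j\omega))+\up(H(j\omega))<\pi,\qquad\lo(G(j\omega))+\lo(H(j\omega))>-\pi
\end{equation}
for all $\omega\in[0,\infty]$, then $G\#H$ is stable.
\end{theorem}

Condition \eqref{eq:spc} is void where one of the matrices is zero. We first show that Section~3 applies with no further assumption.

\begin{lemma}\label{lem:mp}
Under the hypotheses of Theorem~\ref{thm:spt}, both $G$ and $H$ are numerically minimum phase.
\end{lemma}

\begin{proof}
Let $g_x\not\equiv0$ have relative degree $\nu_x\ge0$ and $Z_x$ zeros in $\Cp$. Let $\theta_x(\omega)$ be the argument of $g_x(j\omega)$ in the phase interval of $G(j\omega)$. It stays within $\pi/2$ of the phase center, so it is continuous outside a finite set.

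Consider a point of this set, and let $\ell$ be the order of vanishing of $g_x$ there. If the axis is indented at the point, the argument continues along a small semicircle, and $\theta_x$ jumps by $\ell\pi$. Otherwise the phase center is continuous, $\ell\ge1$, and the jump is at most $\pi\le\ell\pi$. Apart from the jumps, each zero in the open left half plane contributes $\pi$ to the increment of $\theta_x$. Each pole there and each zero in $\Cp$ contributes $-\pi$. Consequently,
\[
\theta_x(+\infty)-\theta_x(-\infty)\le-\pi(2Z_x+\nu_x).
\]
We have $\theta_{\bar x}(\omega)=-\theta_x(-\omega)$, $Z_{\bar x}=Z_x$, and $\nu_{\bar x}=\nu_x$. After replacing $x$ by $\bar x$ if necessary,
\begin{equation}\label{eq:hf}
\theta_x(+\infty)\le-\pi(Z_x+\nu_x/2).
\end{equation}
The same holds for the compressions $h_y=y^*Hy$ of $H$.

Suppose the lemma fails. Choose $g_x\not\equiv0$ and $h_y\not\equiv0$, both satisfying \eqref{eq:hf}, such that one of them has a zero in $\Cp$. The sum of their limiting arguments is at most $-\pi$, and by \eqref{eq:spc} it is at least $-\pi$. Hence it equals $-\pi$ and both relative degrees are zero. Then $g_x(\infty)h_y(\infty)$ is a negative real number, contrary to \eqref{eq:spc} at $\omega=\infty$.
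\end{proof}

When $j\omega$ is not a pole or zero of $G$ or $H$, define the \emph{phase margin} and the \emph{sectoriality margin} by
\begin{align*}
\delta(\omega)&=\min\big\{\pi-\up(G(j\omega))-\up(H(j\omega)),\ \pi+\lo(G(j\omega))+\lo(H(j\omega))\big\},\\
\eta(\omega)&=\frac\pi2-\frac12\max\big\{\up(G(j\omega))-\lo(G(j\omega)),\ \up(H(j\omega))-\lo(H(j\omega))\big\}.
\end{align*}
Both are even in $\omega$ and can be read from the phase plots. We have $0\le\eta(\omega)\le\pi/2$, with $\eta(\omega)=\pi/2$ for SISO loops.

\begin{theorem}[Small phase theorem with pole-free region]\label{thm:main}
Let $G$ and $H$ satisfy the hypotheses of Theorem~\ref{thm:spt}. Then $G\#H$ is stable and, for every real $\omega$ such that $j\omega$ is not a zero of $G$ or $H$, it has no pole in the disc
\begin{equation}\label{eq:disc}
|s-j\omega|<\frac{\sin\eta(\omega)\,\sin\big(\min\{\delta(\omega),\eta(\omega)\}\big)}{16\,\big(\Lambda_G(\omega)+\Lambda_H(\omega)\big)}.
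\end{equation}
\end{theorem}

\begin{proof}
Stability is Theorem~\ref{thm:spt}. The disc is empty if $\eta(\omega)=0$, so assume $\eta(\omega)>0$. For $s$ in the disc, put
\[
t_G=\frac{16\Lambda_G(\omega)|s-j\omega|}{\sin\eta(\omega)},\qquad
t_H=\frac{16\Lambda_H(\omega)|s-j\omega|}{\sin\eta(\omega)} .
\]
Then $t_G+t_H<\sin(\min\{\delta(\omega),\eta(\omega)\})$. By Lemma~\ref{lem:mp}, Theorem~\ref{thm:bern} applies to both systems with $\alpha=\pi/2-\eta(\omega)$. Thus $G$ and $H$ are analytic and quasi-sectorial at $s$, and their phase intervals extend those at $j\omega$ by at most $\arcsin t_G$ and $\arcsin t_H$ on each side. By convexity,
\[
\arcsin t_G+\arcsin t_H\le\arcsin(t_G+t_H)<\delta(\omega).
\]
The sum of the two intervals is therefore contained in $(-\pi,\pi)$. By Lemma~\ref{lem:sing}, $\det(I+H(s)G(s))=\det(I+G(s)H(s))\ne0$, so $G\#H$ is analytic at $s$.
\end{proof}

\begin{corollary}[Guaranteed decay rate]\label{cor:rate}
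Let $G$ and $H$ satisfy the hypotheses of Theorem~\ref{thm:spt}. Suppose that their orders add up to at most $n$, that their finite poles and zeros lie in $\re s\le-\sigma<0$, and that $\delta(\omega)\ge\delta>0$ and $\eta(\omega)\ge\eta>0$ for all real $\omega$. Then
\begin{equation}\label{eq:rate}
\varrho(G\#H)\ge\frac{\sigma\sin\eta\,\sin(\min\{\delta,\eta\})}{32n}.
\end{equation}
\end{corollary}

\begin{proof}
Here $\Lambda_G+\Lambda_H\le2n/\sigma$. For a closed-loop pole $p$, apply Theorem~\ref{thm:main} with $\omega=\im p$.
\end{proof}

The bounds do not depend on $m$. They are also unchanged when $G$ and $H$ undergo separate real nonsingular congruences, and so hold however large or ill-conditioned the gains are.

As a special case, let the phases of both systems lie in $[-\alpha,\alpha]$, where $0<\alpha<\pi/2$. Then \eqref{eq:rate} is a passivity theorem with decay rate $\sigma\cos^2\alpha/(32n)$. For comparison, take $G=\operatorname{diag}\{\kappa,1/\kappa\}$ and $H=H_N$ from Example~\ref{ex:flat}. As $\kappa\to\infty$, the function $\kappa^{-1}\det(I+GH_N)$ tends locally uniformly in $\re s>-1$ to the $(1,1)$ entry of $H_N$. By Hurwitz's theorem,
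\begin{equation}\label{eq:static}
\limsup_{\kappa\to\infty}\varrho(G\#H_N)\le|s_N|\le\frac{\cot^2\alpha}{4N}.
\end{equation}
These loops have phase margin greater than $\pi/2$ and all open-loop poles and zeros at $-1$. Yet their decay rates become arbitrarily small as $\alpha\to\pi/2$, already for $N=1$. Hence the sectoriality margin cannot be omitted from \eqref{eq:rate}. Nor can the zeros: for $G=\kappa(s+b)/(s+1)$, $b>0$, and $H=1$, the closed-loop pole tends to $-b$ as $\kappa\to\infty$.

\section{Worst-case Decay Rate}
Call a pair of $m\times m$ systems \emph{admissible} if it satisfies the hypotheses of Corollary~\ref{cor:rate} with $\sigma=1$. Let $R_m(n,\delta,\eta)$ be the infimum of $\varrho(G\#H)$ over admissible pairs. By time scaling, the infimum for general $\sigma$ is $\sigma R_m(n,\delta,\eta)$. In this section $c$ and $C$ denote positive absolute constants, whose values may change, and
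\[
\alpha=\pi/2-\eta .
\]

Corollary~\ref{cor:rate} can be improved when $\alpha$ is small. To do so we split the phase of a compression into the mean phase of the system and a deviation, and estimate the two separately. We use the standard gradient estimate for bounded harmonic functions: if $F$ is analytic and $|\im F|\le M$ on $\Cp$, then
\begin{equation}\label{eq:grad}
|F'(s)|\le2M/\re s,\qquad s\in\Cp .
\end{equation}

\begin{lemma}\label{lem:mean}
Let $n\ge12$. Let $F$ be analytic in $\re s>-1$ with $|F'(s)|\le2n/(1+\re s)$, and let $|\im F|\le\pi$ on $\Cp$. Then $|F'(s)|\le C\log n$ for $-1/\log n\le\re s\le0$.
\end{lemma}

\begin{proof}
Put $\tau=1/\log n<1/2$. The function $F'$ is bounded by $4n$ in the strip $-1/2\le\re s\le\tau$. By \eqref{eq:grad}, it is bounded by $2\pi\log n$ on the right edge. For $-\tau\le\re s\le0$, the three lines theorem gives
\[
|F'(s)|\le(4n)^{\vartheta}(2\pi\log n)^{1-\vartheta},\qquad
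\vartheta=\frac{\tau-\re s}{\tau+1/2}\le4\tau .
\]
This is at most $2\pi n^{4\tau}\log n=2\pi e^4\log n$.
\end{proof}

\begin{lemma}\label{lem:dev}
Let $G$, of order $n_G$, be either member of an admissible pair, and let $\alpha\le\pi/4$. There is an analytic function $F_G$ on $\re s>-1$ with the following properties. Its imaginary part is bounded and equals the mean of the phases of $G$ on the imaginary axis, and $|F_G'(s)|\le2n_G/(1+\re s)$. For every compression $g\not\equiv0$, the function $a=ge^{-F_G}$ has no imaginary zeros and satisfies
\begin{equation}\label{eq:dev}
\left|\frac{a(j\omega-y)}{a(j\omega)}-1\right|\le C\alpha\,(e^{23ny}-1),
\qquad\omega\in\mathbb{R},\quad0\le y\le\tfrac12 .
\end{equation}
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:mp} and~\ref{lem:growth}, $G=T^*ET$ with $E$ sectorial on $\Cp$. Each $E(j\omega)$ is invertible and quasi-sectorial, hence sectorial. Let $F_G=r^{-1}\log\det E$, with the branch fixed by the sum of the phases. Since $\det E$ is a constant multiple of $q/d$, the assertions about $F_G$ hold.

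Write $g=p/d$. The polynomial $p$ has no roots in the closed right half plane. So $a$ has a bounded continuous argument there, whose absolute value is at most $2\alpha$ on the axis, and hence also on $\Cp$. Further, $a'/a=Q/P$, where $P=pdq$ and $Q$ is a polynomial of lower degree. By \eqref{eq:grad}, $|Q|\le4\alpha n|P|$ on the line $\re s=1/n$.

Let $\tilde s=2/n-\bar s$ be the reflection of $s$ in this line. The polynomial $s\mapsto\overline{P(\tilde s)}$ has the same modulus as $P$ on the line and has no roots on or to the left of it. The maximum principle gives
\[
|Q(s)|\le4\alpha n|P(\tilde s)|,\qquad\re s\le1/n .
\]
The function $f=d^2qe^{F_G}$ has no zeros in $\re s>-1$, and $|f'/f|\le10n$ for $\re s\ge-1/2$. We have $a=P/f$ and $a'=Q/f$. Take $s=j\omega-y$, so that $\tilde s=j\omega+y+2/n$. Then
\[
|a'(s)|\le4\alpha n\,|a(\tilde s)|\left|\frac{f(\tilde s)}{f(s)}\right|
\le4\alpha n\,|a(\tilde s)|\,e^{20ny+20}.
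\]
For $t\ge0$, \eqref{eq:growth} gives $|g(j\omega+t)|\le2e^{nt}|g(j\omega)|$, and so $|a(j\omega+t)|\le2e^{3nt}|a(j\omega)|$. It follows that $|a'(j\omega-y)|\le C\alpha ne^{23ny}|a(j\omega)|$. Integration in $y$ proves \eqref{eq:dev}.
\end{proof}

We can now determine the worst case.

\begin{theorem}[Worst-case decay rate]\label{thm:worst}
There are absolute constants $c,C>0$ such that, for all $n\ge12$ and $\delta,\eta\in(0,\pi/2]$,
\[
c\,\frac{\delta}{\log n}\le R_1(n,\delta,\eta)\le C\,\frac{\delta}{\log n},
\]
and, for every $m\ge2$, $c\Upsilon\le R_m(n,\delta,\eta)\le C\Upsilon$, where
\[
\Upsilon=\min\left\{\frac{\delta}{\log n},\ \ \frac{\eta}{n}\log\left(1+\frac{\min\{\delta,\eta\}}{\pi/2-\eta}\right)\right\}.
\]
The second entry of the minimum is $+\infty$ when $\eta=\pi/2$.
\end{theorem}

\begin{proof}
\emph{Lower bounds.} If $\eta\le\pi/4$, then $\Upsilon\le4\eta\min\{\delta,\eta\}/(\pi n)$, and Corollary~\ref{cor:rate} gives $R_m\ge c\Upsilon$. Suppose now that $\eta>\pi/4$. This covers $m=1$, where we may always take $\eta=\pi/2$. Let $(G,H)$ be admissible, and let $s=j\omega-y$ with
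\begin{equation}\label{eq:depth}
0\le y\le c\min\left\{\frac\delta{\log n},\ \frac{\log(1+\delta/\alpha)}n\right\}.
\end{equation}
The function $F=F_G+F_H$ has a bounded imaginary part, which lies in $(-\pi,\pi)$ on the axis. It thus satisfies the hypotheses of Lemma~\ref{lem:mean}, and $|F(s)-F(j\omega)|\le\delta/4$ if $c$ is small. If $\alpha>0$ and $23c\le1$, the right side of \eqref{eq:dev} is at most
\[
C\alpha\big((1+\delta/\alpha)^{23c}-1\big)\le23cC\delta ,
\]
which is at most $\delta/8$ for small $c$. If $\alpha=0$, it is zero. In both cases $a(s)\ne0$, and the argument of $a(s)/a(j\omega)$ is at most $\delta/4$ in absolute value.

Hence no nontrivial compression of $G$ or $H$ vanishes at $s$. By the factorization in Lemma~\ref{lem:growth}, $G(s)$ and $H(s)$ are quasi-sectorial. Moreover, the argument of a product $g_uh_v\not\equiv0$ changes by at most $3\delta/4$ from $j\omega$ to $s$, so the product is not negative at $s$. By Lemma~\ref{lem:sing}, $s$ is not a closed-loop pole. The loop is stable, so its decay rate is at least the right side of \eqref{eq:depth}. This proves the lower bounds.

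\emph{The upper bound $C\delta/\log n$.} Let $k=\lfloor\log n/\log12\rfloor\geq1$ and $N=4\cdot3^k$. Put
\[
L(s)=\frac{(1+\beta z^k)^N}{\cos^N(\pi/N)},\qquad
\beta=\sin\frac{\pi-\delta}N,\qquad z=\frac{2-s}{2+s}.
\]
The order of $L$ is $kN\le12^k\le n$, and its poles are at $-2$. It has no zeros in $\re s>-1$, since there $|z|<3$ and $\beta<3^{-k}$. Its phase is bounded in absolute value by $N\arcsin\beta=\pi-\delta$. Thus $(L,1)$ is admissible for every $\eta$. It remains admissible when both systems are padded with zero rows and columns.

Let $w_0=je^{j\pi/N}\sin(\pi/N)$, so that $1+w_0=e^{j\pi/N}\cos(\pi/N)$. Then $L=-1$ at the point $p$ where $z$ equals the principal root $z_0=(w_0/\beta)^{1/k}$. Since $\sin x/x$ is decreasing on $(0,\pi)$,
\[
0<\log|z_0|\le\frac1k\log\frac\pi{\pi-\delta}\le\frac\delta k .
\]
Also $|\arg z_0|\le2\pi/3$, which gives $|1+z_0|^2\ge|z_0|$. Hence
\[
-\re p=\frac{2(|z_0|^2-1)}{|1+z_0|^2}\le4\sinh\frac\delta k\le\frac{C\delta}{\log n}.
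\]

\emph{The second upper bound.} By padding, it suffices to treat $m=2$ and $\eta<\pi/2$. Take $H=H_N$ and $z$ as in \eqref{eq:HN}, with $N=4\lfloor n/4\rfloor-8\ge n/4$. Put $\delta_1=\min\{\delta,\eta\}$ and
\[
t_1=\frac{\sin\eta\,\big(\sin\eta-\sin(\eta-\delta_1)\big)}{\cos^2\eta}.
\]
We claim that
\begin{equation}\label{eq:claim}
R_2(n,\delta,\eta)\le\frac{5\log(1+t_1)}{2N}.
\end{equation}
If $\delta>\eta$, then $t_1=\tan^2\eta$, and \eqref{eq:claim} follows from \eqref{eq:sN} and \eqref{eq:static}. If $\delta\le\eta$, take
\[
G=\kappa\left(\frac{1+\beta z}{1-\beta z}\right)^4I_2,\qquad
8\arctan\beta=\frac\pi2+\eta-\delta,\qquad\kappa>0 .
\]
This system has order $8$ and zero spread. The largest absolute value of its phase is $8\arctan\beta$, so the loop has phase margin at least $\delta$. The poles and zeros of $G$ are at $-(1-\beta)/(1+\beta)$ and its reciprocal. They lie in $\re s\le-2/5$, since $(1-\beta)/(1+\beta)\ge\tan(\pi/8)$.

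Let $z=j\xi$ with $\xi=(1+t)^{1/N}$ and $0\le t\le t_1$. As $4$ divides $N$, we have $w=-t$. The trace and determinant of $H_N$ show that its eigenvalues are $e^{\pm j\psi(t)}\sec\eta$, where
\[
\psi(t)=\arccos\left(\sin\eta-\frac{t\cos^2\eta}{\sin\eta}\right),\qquad
\psi(0)=\frac\pi2-\eta,\qquad\psi(t_1)=\frac\pi2-\eta+\delta .
\]
One eigenvalue of $GH_N$ thus has argument $8\arctan(\beta\xi)+\psi(t)$. This equals $\pi-\delta$ at $t=0$ and is at least $\pi$ at $t=t_1$. For some $t\le t_1$ and some $\kappa>0$, the eigenvalue is therefore $-1$. The corresponding closed-loop pole $p$ has
\[
-\re p=\frac{\xi^2-1}{\xi^2+1}\le\log\xi\le\frac{\log(1+t_1)}N .
\]
Replacing $s$ by $2s/5$ in both systems makes the pair admissible and proves \eqref{eq:claim}.

Finally, put $u=\delta_1/\alpha$. From $\sin\eta-\sin(\eta-\delta_1)\le\delta_1(\alpha+\delta_1)$ and $\cos\eta\ge2\alpha/\pi$, we get $t_1\le(\pi^2/4)\eta u(1+u)$. If $\eta\le\pi/4$, then $u\le1$ and $t_1\le C\eta\log(1+u)$. If $\eta>\pi/4$, then $1+t_1\le(1+2u)^2\le(1+u)^4$. In both cases $\log(1+t_1)\le C\eta\log(1+u)$, which completes the proof.
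\end{proof}

In the range of Theorem~\ref{thm:worst}, with $m\ge2$ and $\eta\le\pi/4$, the worst-case rate is of order $\eta\min\{\delta,\eta\}/n$. There Corollary~\ref{cor:rate} is optimal up to an absolute constant, jointly in all its parameters. The theorem also separates SISO from MIMO loops. For fixed margins with $\eta<\pi/2$, a decay rate as small as $1/k$ needs an order exponential in $k$ with one channel, but only linear in $k$ with two.

\section{Extensions to Semi-stable Systems}
We now allow $G$ to have poles on the imaginary axis. Let $G$ be semi-stable and frequency-wise semi-sectorial, with imaginary poles $j\Omega$. Let $H\in\mathcal{RH}_\infty^{m\times m}$ be sectorial at every frequency, including infinity. Suppose that
\begin{equation}\label{eq:gspc}
\sup_\omega\big[\up(G(j\omega))+\up(H(j\omega))\big]<\pi,\qquad
\inf_\omega\big[\lo(G(j\omega))+\lo(H(j\omega))\big]>-\pi,
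\end{equation}
where $\omega$ ranges over $[0,\infty]\setminus\Omega$. By \cite[Theorem~7.1]{CWKQ}, $G\#H$ is stable. For loops with integrators, the natural conclusion is a bound on damping.

\begin{theorem}[Generalized small phase theorem with damping]\label{thm:semi}
Under these hypotheses, $G\#H$ has no pole in the disc \eqref{eq:disc} whenever $j\omega$ is not a pole or zero of $G$ or $H$.

Suppose further that the total order is at most $n$, that every finite pole and zero $\lambda$ of $G$ and $H$ satisfies $-\re\lambda\ge\zeta|\lambda|$ for some fixed $\zeta\in(0,1]$, and that $\delta(\omega)\ge\delta>0$ and $\eta(\omega)\ge\eta>0$ for $0<\omega<\infty$. Then every closed-loop pole $p$ satisfies
\[
-\re p\ge\frac{\zeta\sin\eta\,\sin(\min\{\delta,\eta\})}{32n}\,|\im p| .
\]
\end{theorem}

\begin{proof}
The derivation of \eqref{eq:hf} applies to semi-stable systems, with $\ell<0$ at an imaginary pole of $g_x$, because the axis is indented there. A nontrivial compression with a zero in $\Cp$ would make the infimum in \eqref{eq:gspc} at most $-\pi$. So both systems are numerically minimum phase, and the proof of Theorem~\ref{thm:main} gives the pole-free discs.

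Under the further assumptions, $|j\omega-\lambda|\ge\zeta|\omega|$ for every $\lambda$. Hence $\Lambda_G(\omega)+\Lambda_H(\omega)\le2n/(\zeta|\omega|)$ for $\omega\ne0$. For nonreal $p$, take $\omega=\im p$ in \eqref{eq:disc}. For real $p$, the claim follows from stability.
\end{proof}

Poles and zeros at the origin are allowed in the second statement.

\section{Conclusion}
We have strengthened the small phase theorem and its semi-stable version by an explicit pole-free region, computed from the phase plots and the open-loop poles and zeros. For $n\geq12$ and phase margins up to $\pi/2$, the worst-case decay rate has been determined up to absolute constants. Two effects separate MIMO loops from scalar ones. The guaranteed rate vanishes as a phase spread approaches $\pi$, and for a fixed positive spread it falls as $1/n$ instead of $1/\log n$.

We have not optimized the constants. The best constant in Theorem~\ref{thm:bern} and the exact value of $R_m(n,\delta,\eta)$ remain to be found.

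\end{document}
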